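# Non-Randomized Prediction of Every Typical Sequence of a Stationary Binary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-randomized classifiers can reach the Bayes error $R^*$ along almost every realization of a stationary and ergodic process with binary labels. We ask whether this requires random data, or only data with the right limiting frequencies of quantized strings. Such data are called typical. We construct one non-randomized strategy whose asymptotic error is at most $R^*$ on every typical sequence of every stationary process.

This property conflicts with mistake bounds for arbitrary sequences, and we determine the trade-off exactly. Consider the non-randomized strategies whose asymptotic error on every sequence is at most $a\ge2$ times its Markov predictability. Their least worst-case error on the typical sequences of a given process is $\frac{a}{a-1}R^*$, and one strategy attains it for all processes. If guesses may be randomized with probabilities that are multiples of $1/K$, the corresponding expected error is $\frac{Ka}{Ka-1}R^*$ for $a\ge1+1/K$. Finally, the plug-in classifier of Györfi and Ottucsák has error at least $2R^*$ on some typical sequence of every stationary process.

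## I. INTRODUCTION

Let $\sigma=((x_1,y_1),(x_2,y_2),\dots)$ be a sequence of side information vectors $x_t\in\mathbb R^d$ and labels $y_t\in\{0,1\}$. The case without side information is included as $d=0$. A *strategy* $f=\{f_t\}$ assigns to the data available at time $t$ a number $f_t=f_t(x_1^t,y_1^{t-1})\in[0,1]$, the probability of guessing $y_t=1$. Its expected error frequency and its asymptotic error are

$$R_n(f)=\frac1n\sum_{t=1}^n|f_t-y_t|,\qquad \bar R(f,\sigma)=\limsup_{n\to\infty}R_n(f).$$

We say that $f$ has *resolution* $K$ if its values lie in $\{0,1/K,\dots,1\}$. An example is a procedure whose only random input is a seed drawn uniformly from $K$ values. Resolution 1 means that $f$ is *non-randomized*.

For a stationary process $\{(X_t,Y_t)\}_{-\infty}^{\infty}$, put

$$\lambda_t=\mathbf P\{Y_t=1\mid X_{-\infty}^t,Y_{-\infty}^{t-1}\},\qquad R^*=\mathbf E\min(\lambda_0,1-\lambda_0).$$

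If the process is ergodic, then by Algoet [1] every measurable strategy satisfies

$$\liminf_{n\to\infty}R_n(f)\ge R^*\quad\text{a.s.}\tag{1}$$

A strategy with $R_n(f)\to R^*$ a.s. for all stationary and ergodic processes is called *Cesàro consistent*.

Györfi and Ottucsák [11] obtained a simple non-randomized Cesàro consistent classifier by thresholding a mixture of partitioning estimates. For binary labels, the bound on the squared loss of their mixture needs nothing from the data except the convergence of string frequencies. Their passage from squared loss to error frequency uses martingale laws of large numbers, and hence the randomness of the labels. Our question is whether a non-randomized classifier can manage with the frequencies alone.

As in [11], fix finite Borel partitions $\mathcal Q_1,\mathcal Q_2,\dots$ of $\mathbb R^d$, each refining the previous one. Assume that, for every ball, the largest diameter of a cell of $\mathcal Q_k$ meeting the ball tends to zero. Let $G_k$ be the quantizer of $\mathcal Q_k$, applied to strings letter by letter. The *context* of order $k$ at time $t$ is

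$$C_t^k=\big(G_k(x_{t-k}^t),\,y_{t-k}^{t-1}\big),$$

where $(x_t,y_t)=(0,0)$ for $t\le0$. For a stationary process, let $\mu_k$ be the distribution of $(G_k(X_{-k}^0),Y_{-k}^{-1},Y_0)$.

*Definition 1:* A sequence $\sigma$ is *typical* for a stationary process if, for every $k$, the empirical distribution of $(C_t^k,y_t)$, $1\le t\le n$, converges to $\mu_k$.

Almost every realization of an ergodic process is typical. For $d=0$ the typical sequences are the generic points of ergodic theory, and those of fair coin tossing are the normal sequences.

A *table* of order $k$ is a strategy of the form $h(C_t^k)$ with values in $\{0,1\}$. The tables of order $k$ form a finite set $\mathcal H_k$, and $\mathcal H_k\subset\mathcal H_{k+1}$. Following Feder, Merhav, and Gutman [7], define the *Markov predictability*

$$\rho(\sigma)=\lim_{k\to\infty}\limsup_{n\to\infty}\min_{h\in\mathcal H_k}R_n(h).$$

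On a typical sequence, $R_n(h)$ converges for each table, and its minimum over $\mathcal H_k$ tends to the Bayes error given $(G_k(X_{-k}^0),Y_{-k}^{-1})$. As $k$ grows, the $\sigma$-fields of these variables increase to that of $(X_{-\infty}^0,Y_{-\infty}^{-1})$. Martingale convergence therefore gives

$$\rho(\sigma)=R^*\quad\text{for every typical }\sigma.\tag{2}$$

*Definition 2:* A strategy $f$ is *$a$-competitive* if $\bar R(f,\sigma)\le a\,\rho(\sigma)$ for all sequences $\sigma$, typical or not.

The earlier results known to us that reach $R^*$ use randomness in the data or in the strategy. The first kind goes back to Ornstein [15] and Bailey [3]. It includes [11] and Nobel's [14] general result on thresholding predictors that are optimal for the squared loss. Dębowski and Steifer [6] replaced "almost every realization" by "every Martin-Löf random realization"; see also Leshem [12]. Typicality is a much weaker condition, since a normal sequence may even be computable.

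Results of the second kind are due to Feder, Merhav, and Gutman [7] and to Györfi, Lugosi, and Morvai [10], who gave randomized 1-competitive strategies. Cover [5] observed that a non-randomized strategy cannot be 1-competitive, because it always errs on the sequence $y_t=1-f_t$. The weighted majority method of Littlestone and Warmuth [13] leads to the optimal non-randomized factor 2. On typical sequences this guarantees only $2R^*$.

Section II removes the factor 2 on all typical sequences, without randomization. Section III determines the cost of also requiring $a$-competitiveness. For non-randomized strategies, the best factor $b$ on the typical sequences of any process with $R^*>0$ is given by

$$\frac1a+\frac1b=1.$$

Section IV shows that the classifier of [11] loses at least the factor 2 for every process.

## II. UNIVERSAL CLASSIFICATION OF TYPICAL SEQUENCES

Enumerate all tables as $h^{(1)},h^{(2)},\dots$. Our strategy $f^\circ$ follows one table at a time. It drops a table whose mistakes exceed what its past record suggests by more than a certain allowance. The allowances are proportional to the elapsed time, so no rate of convergence is needed. They are also summable, so tables whose frequencies have not yet settled do little harm in total.

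Put $f_1^\circ=f_2^\circ=0$. For $j\ge1$ and $n=2^j$, the $j$th *epoch* consists of the times $n<t\le2n$. At its start compute

$$r_m=\min_{i\le m}R_n(h^{(i)}),\qquad m=1,\dots,j,$$

and call the first table attaining this minimum the *leader of level $m$*. The epoch begins at level $j$. At level $m$ the strategy copies the leader of that level. Suppose that it has done so at times $s+1,\dots,t$, where $s+1$ is its first time at this level in the epoch. If $m>1$ and

$$\sum_{u=s+1}^t|f_u^\circ-y_u|>r_m(t-s)+2^{-m}n,\tag{3}$$

then it continues at level $m-1$. Otherwise it stays at level $m$.

*Theorem 1:* The non-randomized strategy $f^\circ$ satisfies

$$\bar R(f^\circ,\sigma)\le R^*$$

for every stationary process with binary labels and every sequence $\sigma$ typical for it. In particular, $f^\circ$ is Cesàro consistent.

The proof needs less than convergence of the error frequencies.

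*Lemma 1:* Suppose that along $\sigma$, for every $i$,

$$\lim_{n\to\infty}\ \max_{n\le t\le2n}\big|R_t(h^{(i)})-R_n(h^{(i)})\big|=0.\tag{4}$$

Then $\limsup_{n}\big(R_n(f^\circ)-R_n(h^{(i)})\big)\le0$ for every $i$.

*Proof.* Fix $i$ and $m\ge i$. Consider an epoch $j\ge m$ so late that, for $n=2^j$, the maximum in (4) is at most $2^{-m}/4$ for each of the first $m$ tables. If $h$ is one of these tables and $n\le s\le t\le2n$, its number of mistakes in $(s,t]$ is $tR_t(h)-sR_s(h)$, and

$$\big|tR_t(h)-sR_s(h)-(t-s)R_n(h)\big|\le2^{-m}n.\tag{5}$$

Thus (3) never holds at level $m$, and only levels $m'\ge m$ are used in this epoch.

Up to any time in the epoch, the number of mistakes made at level $m'$ is at most $r_{m'}$ times the time spent there, plus $2^{-m'}n+1$. Moreover, $r_{m'}\le R_n(h^{(i)})$. Summing over the levels, $f^\circ$ makes at most

$$(t-n)R_n(h^{(i)})+2\cdot2^{-m}n+j$$

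mistakes in $(n,t]$. By (5), this exceeds the number of mistakes of $h^{(i)}$ in $(n,t]$ by at most $3\cdot2^{-m}n+j$.

The numbers $2^j<t$ have sum at most $2t$. Summing over the epochs therefore gives

$$t\big(R_t(f^\circ)-R_t(h^{(i)})\big)\le6\cdot2^{-m}t+O(\log^2t),$$

where the finitely many early epochs are absorbed in the last term. Divide by $t$, let $t\to\infty$, and then let $m\to\infty$. ∎

*Proof of Theorem 1.* On a typical sequence every $R_n(h^{(i)})$ converges, so (4) holds. By Lemma 1 and (2),

$$\bar R(f^\circ,\sigma)\le\inf_i\lim_{n\to\infty}R_n(h^{(i)})=\rho(\sigma)=R^*.$$

Cesàro consistency follows from the ergodic theorem and (1). ∎

*Remark.* COVER'S SEQUENCE. The strategy $f^\circ$ still errs at every step of the sequence $y_t=1-f_t^\circ$. The proof shows that some string frequency of that sequence must fail to converge.

*Remark.* OTHER LOSSES. Lemma 1 uses neither convexity nor the form of the tables. It holds, with the same proof, for any countable family of experts and any loss with values in $[0,1]$. The strategy changes experts $O(\log^2n)$ times in $n$ steps.

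## III. THE PRICE OF A WORST-CASE GUARANTEE

We now add a guarantee for arbitrary sequences. Fix an integer $K\ge1$ and a real number $a\ge1+1/K$, and put

$$b=\frac{Ka}{Ka-1}.$$

Add the expert $h^{(0)}=f^\circ$ to the tables. Let $\theta_0=1/b$ and $\theta_i=1/a$ for $i\ge1$, so that

$$\theta_0=1-\frac{\theta_1}{K},\qquad \theta_1\le\frac K{K+1}\le\theta_0.\tag{6}$$

Define a strategy $\hat f$ recursively. After time $t$, expert $i$ is charged

$$\ell_{t,i}=|h_t^{(i)}-y_t|+(1-\theta_i)\,|\hat f_t-y_t|\in[0,2].$$

For a strictly positive probability distribution $\{q_i\}$, the weights are

$$p_{t,i}=\frac{q_ie^{-\eta_tS_{t-1,i}}}{\sum_{i'}q_{i'}e^{-\eta_tS_{t-1,i'}}},\qquad S_{t,i}=\sum_{s=1}^t\ell_{s,i},\qquad\eta_t=\frac1{\sqrt t}.\tag{7}$$

Put $\pi_t=\sum_ip_{t,i}h_t^{(i)}$ and $\bar\theta_t=\sum_ip_{t,i}\theta_i$. Then $\hat f_t$ is the smallest $e\in\{0,1/K,\dots,1\}$ such that

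$$\bar\theta_t\,|e-y|\le|\pi_t-y|\quad\text{for both }y=0\text{ and }y=1.\tag{8}$$

We show below that such an $e$ exists.

*Theorem 2:* Let $K\ge1$, $1+1/K\le a<\infty$, and $b=Ka/(Ka-1)$.

(a) The strategy $\hat f$ has resolution $K$, is $a$-competitive, and is Cesàro consistent. For every stationary process with binary labels and every sequence $\sigma$ typical for it, $\bar R(\hat f,\sigma)\le bR^*$.

(b) Let $f$ be any $a$-competitive strategy of resolution $K$. Then every stationary process with binary labels has a typical sequence $\sigma$ with $\bar R(f,\sigma)\ge bR^*$.

For $K=1$, the relation $1/a+1/b=1$ resembles the condition of Fiat *et al.* [8] for combining paging algorithms. The difficulty in (b) is that the bad sequence must reproduce all frequencies of a prescribed process, even when there is no side information.

We use four lemmas. The first is the linear-loss form of [11, Lemma 1], which builds on Auer, Cesa-Bianchi, and Gentile [2].

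*Lemma 2:* For any numbers $\ell_{t,i}\in[0,2]$, the weights (7) satisfy, for all $n$ and $i$,

$$\sum_{t=1}^n\sum_{i'}p_{t,i'}\ell_{t,i'}\le S_{n,i}+\sqrt n\,\big(4+\ln(1/q_i)\big).$$

*Proof.* Let $\Phi_t(\eta)=-\eta^{-1}\ln\sum_iq_ie^{-\eta S_{t,i}}$. This is nonincreasing in $\eta$ by Jensen's inequality, and $\Phi_0=0$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\ln x\le x-1$, we get

$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)=-\frac1{\eta_t}\ln\sum_ip_{t,i}e^{-\eta_t\ell_{t,i}}\ge\sum_ip_{t,i}\ell_{t,i}-2\eta_t.$$

Sum over $t$, using $\Phi_{t-1}(\eta_t)\ge\Phi_{t-1}(\eta_{t-1})$ for $t\ge2$. Finish with $\sum_{t\le n}\eta_t\le2\sqrt n$ and $\Phi_n(\eta_n)\le S_{n,i}+\sqrt n\ln(1/q_i)$. ∎

The other three lemmas serve the lower bounds. Fix a stationary process. For $j\ge2$, let $A_j$ contain one point from each cell of $\mathcal Q_j$. Call a string in $(A_j\times\{0,1\})^N$ *good* if the empirical distribution of its windows $(C_t^j,y_t)$, $j<t\le N$, is within total variation distance $1/j$ of $\mu_j$.

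Let $M=2j^2$ and let $N$ be a multiple of $M$. Concatenate $N/M$ independent copies of $((X_t,Y_t))_{t=1}^M$, and replace each vector by the point of $A_j$ in its cell. Denote the resulting distribution by $\nu$. At most a fraction $j/M=1/(2j)$ of the windows meet two copies, and each other window has distribution $\mu_j$. By the law of large numbers, we can fix $N=N_j$ so large that

$$\nu\{\text{good strings}\}\ge1-j^{-2}.\tag{9}$$

A good string of length $N_j$ is called a *$j$-block*. A *$j$-continuation* of a finite string $w$ consists of $w$ followed by infinitely many $j$-blocks.

The next lemma is a splicing argument, similar to the locking sequence argument of Blum and Blum [4].

*Lemma 3:* Let $f$ be a strategy and let $c_j\to c$. Suppose that, for all $j\ge j_0\ge2$, every finite string has a $j$-continuation $\sigma'$ with $\bar R(f,\sigma')\ge c_j$. Then some typical sequence $\sigma$ has $\bar R(f,\sigma)\ge c$.

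*Proof.* Start with any string $w_{j_0-1}$ of length at least $j_0N_{j_0}$. Given $w_{j-1}$, take a $j$-continuation as in the assumption, and a time $n_j>|w_{j-1}|$ at which $R_{n_j}(f)\ge c_j-1/j$. Cut this continuation at the end of a block to obtain $w_j$ with

$$|w_j|\ge\max\{n_j,(j+1)N_{j+1}\}.$$

Let $\sigma$ be the sequence extending all the $w_j$. Then $\bar R(f,\sigma)\ge c$.

Fix $k$. For $j\ge k$, the pair $(C_t^k,y_t)$ is a function of $(C_t^j,y_t)$. Its empirical distribution over a complete $j$-block is therefore within $1/j+j/N_j\le2/j$ of $\mu_k$. Each stage uses finitely many blocks. Finally, if $|w_{j-1}|<n\le|w_j|$, the unfinished block at time $n$ has length at most $N_j\le n/j$. Hence $\sigma$ is typical. ∎

The main step is to play against a given strategy while producing only $j$-blocks. For $c>0$, put

$$\Psi_c(v_0,v_1)=\max\Big\{v_0,\ v_1,\ \frac{v_0+v_1+c}2\Big\}.$$

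For all $\lambda\in[0,1]$,

$$\Psi_c(v_0,v_1)\ge(1-\lambda)v_0+\lambda v_1+c\min(\lambda,1-\lambda),\tag{10}$$

since the right-hand side is piecewise linear with vertices at $0$, $1/2$, and $1$. The function $\Psi_1$ is the one-step value of the randomized mistake-bound game; see Filmus *et al.* [9]. We use it to build a periodic competitor $u_t$ together with the bad sequence.

*Lemma 4:* Let $j\ge2$, $N=N_j$, and $\Lambda\subset[0,1]$. Suppose that $\gamma:\Lambda\times[0,1]\times\{0,1\}\to[-2j,2j]$ has the following property: for all real $v_0,v_1$ there is $u\in[0,1]$ such that

$$\max_{y\in\{0,1\}}\{\gamma(p,u,y)+v_y\}\ge\Psi_c(v_0,v_1)\quad\text{for every }p\in\Lambda.\tag{11}$$

Then, for every strategy $g$ with values in $\Lambda$ and every finite string $w$, there are a $j$-continuation of $w$ and a $[0,1]$-valued function $U$ such that, with $u_t=U(t\bmod N,\,C_t^N)$,

$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\gamma(g_t,u_t,y_t)\ge cR^*-\frac4j.$$

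*Proof.* Define $V$ on strings over $A_j\times\{0,1\}$ of length at most $N$. At length $N$, let $V=0$ on $j$-blocks and $V=-4jN$ elsewhere. For shorter strings let

$$V(s)=\max_{x\in A_j}\Psi_c\big(V(s(x,0)),\,V(s(x,1))\big),\tag{12}$$

where $s(x,y)$ denotes $s$ followed by $(x,y)$.

Draw a string from $\nu$ and let $s_t$ be its prefix of length $t$. Let $\lambda'_t$ be the conditional probability that its $t$th label is 1, given $s_{t-1}$ and its $t$th vector. Earlier copies of the process are independent of the current one. Within the current copy, we condition only on a function of the past and the present side information. Hence $\mathbf E\min(\lambda'_t,1-\lambda'_t)\ge R^*$. By (10) and (12),

$$\mathbf EV(s_{t-1})\ge\mathbf EV(s_t)+cR^*.$$

Together with (9), this gives

$$V(\emptyset)\ge cNR^*-4N/j.\tag{13}$$

Now extend $w$ by one string of length $N$ at a time. When the part of the current string already written is $s$, choose $x$ attaining the maximum in (12). Choose $u$ from (11) with $v_y=V(s(x,y))$. Make both choices depend on $s$ only. The strategy $g$ then outputs some $p\in\Lambda$, and (11) provides a label $y$ with

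$$\gamma(p,u,y)+V(s(x,y))\ge V(s).$$

Append $(x,y)$. When a string $s$ of length $N$ is complete, summing over its $N$ steps gives

$$\sum\gamma(g_t,u_t,y_t)+V(s)\ge V(\emptyset).\tag{14}$$

Consequently $V(s)\ge-4N/j-2jN>-4jN$. So $s$ is a $j$-block and $V(s)=0$. By (13) and (14), the average of $\gamma$ over each block is at least $cR^*-4/j$. The prefix $w$ and an unfinished block do not affect the limit.

For $t>|w|$, the position within the current block is determined by $t\bmod N$. Since $N\ge j$ and the vectors lie in $A_j$, the part already written is then determined by $C_t^N$. Thus $u_t$ has the required form, with $U$ defined arbitrarily on unused arguments. ∎

A table has no clock, but a long context can replace one. The next lemma adapts the comparison of Markov and finite-state predictors in [7]. For $r\in\{1,2\}$ put

$$E_n^{(r)}(k)=\min_h\frac1n\sum_{t=1}^n|h(C_t^k)-y_t|^r,$$

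where $h$ ranges over all $[0,1]$-valued functions. For $r=1$ the objective is affine in each value of $h$, so $E_n^{(1)}(k)=\min_{h\in\mathcal H_k}R_n(h)$.

*Lemma 5:* Let $u_t=U(t\bmod N,\,C_t^N)\in[0,1]$. For every sequence, every $k\ge N$, and $r\in\{1,2\}$,

$$E_n^{(r)}(k)\le\frac1n\sum_{t=1}^n|u_t-y_t|^r+\sqrt{\frac{\ln N}{2(k-N+1)}}+\frac{2k}n.$$

*Proof.* Let $\tau$ be uniform on $\{1,\dots,n\}$. Put $S=\tau\bmod N$ and $D_i=(G_N(x_\tau^{\tau+i}),y_\tau^{\tau+i-1})$. The chain rule for mutual information gives

$$\sum_{i=N}^kI(S;y_{\tau+i}\mid D_i)\le H(S)\le\ln N.$$

Choose $i\in\{N,\dots,k\}$ whose term is at most $\ln N/(k-N+1)$. Let

$$\alpha=\mathbf P\{y_{\tau+i}=1\mid S,D_i\},\qquad\beta=\mathbf P\{y_{\tau+i}=1\mid D_i\}.$$

By the inequalities of Pinsker and Jensen, $\mathbf E|\alpha-\beta|$ is at most the square root in the statement.

The least expected loss for a label with mean $\alpha$ is $\varphi_1(\alpha)=\min(\alpha,1-\alpha)$ when $r=1$, and $\varphi_2(\alpha)=\alpha(1-\alpha)$ when $r=2$. Both functions are 1-Lipschitz. Since $i\ge N$, the number $u_{\tau+i}$ is a function of $(S,D_i)$. The best function $h$ of $D_i$ therefore satisfies

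$$\begin{aligned}
\mathbf E|h(D_i)-y_{\tau+i}|^r=\mathbf E\varphi_r(\beta)&\le\mathbf E\varphi_r(\alpha)+\mathbf E|\alpha-\beta|\\
&\le\mathbf E|u_{\tau+i}-y_{\tau+i}|^r+\mathbf E|\alpha-\beta|.
\end{aligned}$$

Finally, $D_i$ is a function of $C_{\tau+i}^k$, and shifting time by $i$ changes each of the two average losses by at most $k/n$. ∎

*Proof of Theorem 2.* (a) We first solve (8). Its real solutions form the closed interval

$$\Big[1-\frac{1-\pi_t}{\bar\theta_t},\ \frac{\pi_t}{\bar\theta_t}\Big],$$

which contains $\pi_t$ and has length $(1-\bar\theta_t)/\bar\theta_t$. By (6), $\bar\theta_t$ is a nondecreasing function of $p_{t,0}$, and

$$\bar\theta_t=p_{t,0}+\theta_1\Big(1-\frac{K+1}Kp_{t,0}\Big).$$

If $p_{t,0}\le K/(K+1)$, then $\bar\theta_t\le K/(K+1)$. The interval then has length at least $1/K$, so it contains a point of $\{0,1/K,\dots,1\}$ adjacent to $\pi_t$. If $p_{t,0}>K/(K+1)$, then $\bar\theta_t\le p_{t,0}$, and $e=h_t^{(0)}$ is a solution because

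$$|\pi_t-y|=\sum_ip_{t,i}|h_t^{(i)}-y|\ge p_{t,0}|h_t^{(0)}-y|.$$

So $\hat f$ is well defined and has resolution $K$.

By (8),

$$\sum_ip_{t,i}\ell_{t,i}=|\pi_t-y_t|+(1-\bar\theta_t)|\hat f_t-y_t|\ge|\hat f_t-y_t|.\tag{15}$$

Lemma 2 now yields, on every sequence and for every $i\ge0$,

$$\theta_iR_n(\hat f)\le R_n(h^{(i)})+\frac{4+\ln(1/q_i)}{\sqrt n}.$$

Since each $\mathcal H_k$ is finite, the cases $i\ge1$ show that $\hat f$ is $a$-competitive. The case $i=0$ and Theorem 1 give the bound $bR^*$ on typical sequences.

For consistency, use $\bar\theta_t\le\theta_0$ in the equality in (15). Lemma 2 with $i=0$ then gives

$$R_n(\pi)\le R_n(f^\circ)+O(n^{-1/2}).\tag{16}$$

Let the process be stationary and ergodic, and put $f_t^*=I_{\{\lambda_t>1/2\}}$. For a measurable strategy $g$, the conditional expectation of $|g_t-Y_t|$ given $(X_{-\infty}^t,Y_{-\infty}^{t-1})$ equals $\min(\lambda_t,1-\lambda_t)+|2\lambda_t-1|\,|g_t-f_t^*|$. The ergodic theorem and the strong law for bounded martingale differences imply

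$$R_n(g)=R^*+\frac1n\sum_{t=1}^n|2\lambda_t-1|\,|g_t-f_t^*|+o(1)\quad\text{a.s.}$$

For $g=\pi$, the average on the right tends to zero a.s., by (16) and Theorem 1. By (8) and $\bar\theta_t\ge1/a$, we have $|\hat f_t-f_t^*|\le a|\pi_t-f_t^*|$. So the average tends to zero for $g=\hat f$ as well, and $R_n(\hat f)\to R^*$ a.s.

(b) We apply Lemma 4 with $\Lambda=\{0,1/K,\dots,1\}$, $c=1$, and

$$\gamma(p,u,y)=|p-y|-\frac1K|u-y|.$$

To verify (11), put $z=v_1-v_0$. If $|z|\ge1$, then $\Psi_1(v_0,v_1)=\max(v_0,v_1)$. Take both $u$ and $y$ equal to the maximizing label, so that $\gamma\ge0$.

If $|z|<1$, put $\zeta=(1+z)/2$. Then

$$\Psi_1(v_0,v_1)=v_0+\zeta=v_1+1-\zeta.$$

Write $K\zeta=i+\xi$ with $i$ an integer and $0\le\xi<1$, and take $u=1-\xi$. Every $p\in\Lambda$ falls into one of two cases:

$$\begin{aligned}
p\le\frac iK&:\qquad\gamma(p,u,1)=1-p-\frac\xi K\ge1-\zeta,\\
p\ge\frac{i+1}K&:\qquad\gamma(p,u,0)=p-\frac{1-\xi}K\ge\zeta.
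\end{aligned}$$

This proves (11).

Let $f$ have resolution $K$. By Lemmas 4 and 5, every finite string has a $j$-continuation $\sigma'$ along which, for each $k\ge N=N_j$,

$$R_n(f)\ge R^*-\frac4j+\frac1K\left(\min_{h\in\mathcal H_k}R_n(h)-\sqrt{\frac{\ln N}{2(k-N+1)}}\right)-o(1).$$

Taking the upper limit in $n$ and then letting $k\to\infty$, we obtain

$$\bar R(f,\sigma')\ge R^*-\frac4j+\frac{\rho(\sigma')}K.\tag{17}$$

If $f$ is $a$-competitive, then $\rho(\sigma')\ge\bar R(f,\sigma')/a$, and (17) gives $\bar R(f,\sigma')\ge b(R^*-4/j)$. Lemma 3 completes the proof. ∎

Inequality (17) does not assume competitiveness. It shows that a strategy of finite resolution that is exactly optimal on typical sequences must do badly on some almost perfectly predictable sequences.

*Corollary 1:* Let $f$ have finite resolution. Suppose that $\bar R(f,\sigma)\le R^*$ on all typical sequences of one stationary process with $R^*>0$. Then for every $\varepsilon>0$ there is a sequence $\sigma'$ with

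$$\rho(\sigma')\le\varepsilon\qquad\text{and}\qquad\bar R(f,\sigma')\ge R^*-\varepsilon.$$

In particular, $f$ is not $a$-competitive for any finite $a$.

*Proof.* Let $K$ be the resolution. For $j\ge\max(2,4/\varepsilon)$, the continuations in (17) have $\bar R(f,\sigma')\ge R^*-\varepsilon$. If all of them had $\rho(\sigma')>\varepsilon$, then (17) and Lemma 3 would give a typical sequence with error at least $R^*+\varepsilon/K$, a contradiction. ∎

*Remark.* THE RANGE OF $a$. Theorem 2 covers every possible factor $a$. The proof of (b) needs only $Ka>1$, which can be arranged by increasing $a$. For a process with $R^*>0$, part (b) and (2) give $bR^*\le aR^*$, and this is equivalent to $a\ge1+1/K$.

## IV. CLASSIFICATION BY THRESHOLDING

For a strategy $g$, write $L_n(g)=\frac1n\sum_{t=1}^n(g_t-y_t)^2$. We consider the *plug-in classifier*

$$f_t=I_{\{g_t>1/2\}}$$

of a predictor $g$ that has vanishing regret in the following sense:

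$$\limsup_{n\to\infty}\big(L_n(g)-E_n^{(2)}(k)\big)\le0\quad\text{for every sequence and every }k.\tag{18}$$

The predictor in [11, Section III] mixes experts $h^{(k,\ell)}$, $k,\ell\ge1$. At time $t$, expert $(k,\ell)$ averages the labels $y_s$ over those $k<s<t$ for which

$$G_\ell(x_{s-k}^s)=G_\ell(x_{t-k}^t),\qquad y_{s-k}^{s-1}=y_{t-k}^{t-1}.$$

An empty average is 0. The mixture uses the weights (7), computed from the squared losses of the experts and any strictly positive prior.

*Theorem 3:* Let $g$ satisfy (18), and let $f$ be its plug-in classifier. Then every stationary process with binary labels has a typical sequence $\sigma$ with

$$\bar R(f,\sigma)\ge2R^*.$$

The predictor of [11, Section III] satisfies (18), so this applies to the classifier proposed there.

*Proof.* Fix $j\ge2$. We apply Lemma 4 with $\Lambda=[0,1]$, $c=2$, and

$$\gamma(p,u,y)=\big|I_{\{p>1/2\}}-y\big|+j\big((p-y)^2-(u-y)^2\big)+\frac1j.$$

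Note that $|\gamma|\le2j$. Put $z=v_1-v_0$. If $|z|\ge2$, then $\Psi_2(v_0,v_1)=\max(v_0,v_1)$, and (11) holds with $u$ and $y$ equal to the maximizing label.

If $|z|<2$, take $u=\frac12-\frac z{2j}\in[0,1]$. Given $p$, let $y=1-I_{\{p>1/2\}}$. Then $(p-y)^2\ge1/4$, while

$$(u-y)^2=\frac14+\frac{(2y-1)z}{2j}+\frac{z^2}{4j^2},\qquad v_y=\frac{v_0+v_1}2+\frac{(2y-1)z}2.$$

Therefore

$$\gamma(p,u,y)+v_y\ge1+\frac{v_0+v_1}2+\frac1j-\frac{z^2}{4j}\ge\Psi_2(v_0,v_1),$$

which proves (11).

Thus every finite string has a $j$-continuation $\sigma'$ along which

$$\liminf_{n\to\infty}\Big(R_n(f)+j\big(L_n(g)-L_n(u)\big)\Big)\ge2R^*-\frac5j.$$

By (18) and Lemma 5, letting $k\to\infty$, we have $\limsup_n(L_n(g)-L_n(u))\le0$. Hence $\bar R(f,\sigma')\ge2R^*-5/j$, and Lemma 3 proves the first assertion.

It remains to check (18) for the predictor of [11]. By Lemma 2 and convexity,

$$L_n(g)\le L_n(h^{(k,k)})+O(n^{-1/2}).$$

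Let $z_1,\dots,z_m$ be the labels that follow a fixed context of order $k$ at times in $(k,n]$. Let $\bar z_i$ be the mean of the first $i$ of them, with $\bar z_0=0$. Expert $(k,k)$ predicts $z_i$ by $\bar z_{i-1}$. The identity

$$\sum_{i=1}^m(z_i-\bar z_m)^2=\sum_{i=1}^m\Big(1-\frac1i\Big)(z_i-\bar z_{i-1})^2$$

shows that its loss in this context exceeds that of the best constant by at most $1+\ln n$. There are finitely many contexts of order $k$, so $L_n(h^{(k,k)})\le E_n^{(2)}(k)+O(n^{-1}\ln n)$. This proves (18). ∎

For fair coin tossing the bad sequence is explicit. The argument rests on the classical link between normality and finite-state unpredictability; see Schnorr and Stimm [16].

*Corollary 2:* Let $d=0$ and let $f$ be as in Theorem 3. The sequence $y_t=1-f_t(y_1^{t-1})$, on which $f$ errs at every step, is normal. In contrast, $\bar R(f^\circ,\sigma)\le1/2$ on every normal sequence.

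*Proof.* Along this sequence $L_n(g)\ge1/4$. For a word $s$ of length $k$, let $F_n(s)$ be its frequency as a context, and let $\beta_n(s)$ be the mean of the labels following it. Summing over the contexts that occur,

$$E_n^{(2)}(k)=\frac14-\sum_sF_n(s)\Big(\beta_n(s)-\frac12\Big)^2.$$

By (18) the sum tends to zero. So, for every word $s$, the frequencies of $s0$ and $s1$ differ by $o(1)$. This includes the empty word, by summation. Induction on $k$ shows that each word of length $k$ has limiting frequency $2^{-k}$. The last assertion is Theorem 1 for fair coin tossing. ∎

*Remark.* SQUARED LOSS. Put $L^*=\mathbf E\lambda_0(1-\lambda_0)$. The argument for (2), combined with (18), gives $\limsup_nL_n(g)\le L^*$ on every typical sequence. So the predictor of [11] meets the Bayes squared error on all typical sequences, and the failure in Theorem 3 arises in the thresholding. Since $R_n(f)\le4L_n(g)$, the worst error of its classifier on typical sequences lies between $2R^*$ and $4L^*$. These bounds agree for fair coin tossing. We do not determine the value in general.
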